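# The optimal number of Gaussian embeddings for bound-constrained global optimization of functions with low effective dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization over $[-1,1]^D$ of a function that varies only along an unknown subspace of dimension $d_e$. The X-REGO algorithm of Cartis, Massart and Otemissov restricts this problem to a sequence of $d$-dimensional Gaussian subspaces, each drawn through an anchor point. Its known guarantees require about $D^{d_e}$ embeddings if the effective subspace is coordinate-aligned, and at least exponentially many otherwise. We prove that, with suitable random anchors and $d\ge d_e$, $O((\log D)^{d_e/2})$ embeddings suffice for every orientation of the effective subspace, provided some minimizer has bounded norm and stays away from the boundary. No anchor rule, adaptive or not, achieves a smaller order. Both bounds extend to all embedding dimensions and all accuracies. For aligned subspaces and minimizers anywhere in the box, we determine the optimal power of $D$, which is at most $d_e-1$. We also find the exact power of $D$ for embeddings through the centre, and we prove convergence for arbitrary anchors without Lipschitz continuity.

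## 1 Introduction

This paper concerns the problem
$$f^*=\min_{x\in\mathcal X}f(x),\qquad \mathcal X=[-1,1]^D,\tag{P}$$
where $f:\mathbb R^D\to\mathbb R$ is continuous and has *low effective dimensionality*: it depends only on the projection of $x$ onto an unknown subspace of dimension $d_e$. Random embedding methods use this structure without learning the subspace. They replace (P) by reduced problems
$$\min_{y\in\mathbb R^d} f(Ay+p)\quad\text{subject to}\quad Ay+p\in\mathcal X,\tag{RPX}$$
where $A$ is a $D\times d$ matrix with independent standard normal entries. The user chooses the point $p\in\mathcal X$, which we call the *anchor*.

**Definition 1.1** ([4]). For $\epsilon\ge0$, (RPX) is *$\epsilon$-successful* if its optimal value is at most $f^*+\epsilon$. It is *successful* if this holds with $\epsilon=0$.

The X-REGO algorithm of Cartis, Massart and Otemissov [4] solves a sequence of such problems and keeps the best point. We ask how many reduced problems it needs, and which anchors make this number smallest.

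**Existing relevant literature.** Gaussian embeddings were brought to Bayesian optimization by Wang et al. [19]. Without constraints, a single embedding of dimension $d\ge d_e$ contains a minimizer almost surely, and Cartis and Otemissov [6] found the distribution of the least-norm reduced minimizer. Bound constraints can be handled by projection [2, 19] or by the formulation (RPX), whose success probability Letham et al. [13] estimated by simulation.

The closest work is [4]. Its main result [4, Theorem 4.7] assumes that $f$ is Lipschitz, that $d\ge d_e$ and that the set of minimizers is non-degenerate. It shows that X-REGO finds an $\epsilon$-minimizer with probability $\xi$ after $\lceil|\log(1-\xi)|/(\tau\rho)\rceil$ embeddings. Here $\rho$ measures the reliability of the subproblem solver, and $\tau$ is a lower bound on the probability of approximate success. For a general effective subspace, the value of $1/\tau$ obtained there is exponential in $D\log D$. For a coordinate-aligned subspace and $p=0$, it has order $D^{d_e}/(\log D)^{(d-1)/2}$ [4, Theorems 3.9 and 4.10].

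The same authors later used conic integral geometry to treat general $L$-Lipschitz objectives [5]. Their bound has leading factor $(\epsilon/(L\|x^*-p\|))^{D-d}$, where $x^*$ is a minimizer. The dimension-free results in [5], like those for learned subspaces in [3], concern unconstrained problems. Gupta et al. [11] analyse a related unconstrained method in terms of a gap parameter of the objective.

Hashing embeddings [15, 17] contain a minimizer with probability bounded below independently of $D$ when the effective subspace is aligned. We keep the Gaussian embeddings of X-REGO, and our lower bounds are specific to them.

**Our contributions.** Our main result (Theorems 4.2(i) and 4.3(i)) determines the complexity of X-REGO under the best anchor rule. Suppose that $d\ge d_e$ and that some minimizer has norm $O(\sqrt{d_e})$ and lies at a fixed distance from the boundary. The number of embeddings that is sufficient, and in the worst case necessary, for one of them to contain a global minimizer is
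$$\Theta(1)^{d_e}\,\max\Big\{1,\ \frac{d_e\log(eD/d_e)}{d}\Big\}^{d_e/2}.$$
The upper bound holds for every effective subspace. It uses independent anchors from a distribution with no tuning parameters. The lower bound holds for all adaptive anchor rules. The full statement also covers $\epsilon>0$ and $d<d_e$. The cases of small $d$ and of growing $d$ were both left open in [4].

Uniform anchors were tested numerically in [4], under the name LN-REGO. Our anchors are uniform in a randomly contracted box, which leaves the reduced problem room to move.

We prove three further results.

- For arbitrary anchors, the convergence theorem of [4] holds without Lipschitz continuity. The number of embeddings is independent of the accuracy and exponential in $D$ rather than in $D\log D$.
- For $p=0$, algebraic dependence on $D$ does not require alignment. The exponent is exactly the squared distance from the origin to the relevant set of feasible minimizers. In particular, a better analysis of the rule $p=0$ cannot give our main result.
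- For aligned subspaces and minimizers anywhere in the box, the optimal number of embeddings at accuracy $\epsilon=LD^{-\alpha}$ is $D^{\beta(\alpha)}$ up to logarithms. The function $\beta$ is explicit and is at most $d_e-1$.

**Paper outline.** Section 2 states the assumptions. Section 3 bounds the success probability of (RPX) from both sides. Section 4 derives the convergence rates and their optimality, and Section 5 concludes. Standard facts and two longer proofs are in the appendices.

**Notation.** Throughout, $D\ge3$ and $1\le d\le D$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball in any dimension, and $a_i^T$ for the rows of $A$. For a tuple $J$ of indices, $x_J$ is the corresponding subvector of $x$. The variable $Z$ is standard normal, $\omega(u)=\mathbb P[|Z|\le u]$, and $\chi_n$ is the norm of a standard Gaussian vector in $\mathbb R^n$. The positive constants $c$ and $C$ may change from line to line. They are absolute unless we say otherwise.

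## 2 Preliminaries

### 2.1 Functions with low effective dimensionality

**Assumption 2.1.** The function $f$ is continuous, and there is a subspace $\mathcal T$ of dimension $1\le d_e<D$ such that $f(x)=f(x_\top)$ for all $x$. Here $x_\top$ and $x_\perp$ denote the orthogonal projections of $x$ onto $\mathcal T$ and $\mathcal T^\perp$.

This assumption is in force throughout. Let the columns of $U$ and $V$ be orthonormal bases of $\mathcal T$ and $\mathcal T^\perp$. We call $\mathcal T$ *aligned* if it is spanned by $d_e$ coordinate vectors, whose indices need not be known.

The function $f$ is constant on each *fibre* $F(x)=\mathcal X\cap(x+\mathcal T^\perp)$. Let $\mathcal I$ be the set of indices of the nonzero rows of $V$. Only these coordinates vary along a fibre.

**Assumption 2.2.** There are $R>0$, $s\in(0,1]$ and a global minimizer $x^*$ of (P) such that $\|x^*\|\le R$ and $|x_i^*|\le1-s$ for all $i\in\mathcal I$. In the *strong form* of the assumption, $|x_i^*|\le 1-s$ for all $i$.

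The polytope $\{v:\|x^*+Vv\|_\infty\le1\}$ has positive volume exactly when the constraints indexed by $\mathcal I$ can be satisfied strictly. So Assumption 2.2 holds for some $R$ and $s$ if and only if the non-degeneracy condition [4, Assumption 3.5] holds.

The next assumption is used only when $\epsilon>0$.

**Assumption 2.3.** The function $f$ is $L$-Lipschitz on $\mathbb R^D$.

**Geometric description.** The feasible set of (RPX) and its image in the box are
$$\mathcal Y=\{y:Ay+p\in\mathcal X\},\qquad Q=p+A\mathcal Y.$$
The reduced problem is successful when $Q$ meets the fibre of a minimizer. For fixed $d$ and an anchor well inside the box, $\mathcal Y$ has radius of order $(\log D)^{-1/2}$. The projection of $Q$ onto $\mathcal T$ then has volume of order $(\log D)^{-d_e/2}$. From a fixed anchor, this small set reaches $x_\top^*$ only through a large deviation of $A$. From a random anchor, it covers $x^*_\top$ with probability proportional to its volume. Section 3 makes these statements precise.

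### 2.2 Least-norm points in the reduced space

Let $B=U^TA$, let $B^+$ be its pseudoinverse, and let $\Pi$ be the orthogonal projection of $\mathbb R^{d_e}$ onto the range of $B$. For $d\ge d_e$, the following lemma restates results of [4, 6].

**Lemma 2.4.** *Let $h\in\mathbb R^{d_e}$ be independent of $A$ and almost surely nonzero. Then*
$$AB^+h=U\Pi h+\frac{\|\Pi h\|}{\chi}\,Vg,$$
*where $\chi\sim\chi_{|d-d_e|+1}$, the vector $g$ is standard Gaussian in $\mathbb R^{D-d_e}$, and $(\Pi,h)$, $\chi$, $g$ are independent.*

*Proof.* Put $y=B^+h$, so that $By=\Pi h$. If $d\ge d_e$, then $\Pi=I$ and $\|y\|^2=h^T(BB^T)^{-1}h$.

If $d<d_e$, write $B=O(B^TB)^{1/2}$. By rotational invariance, $O$ is a uniformly distributed orthonormal frame, independent of $B^TB$. We have $\Pi=OO^T$ and $\|y\|^2=(O^Th)^T(B^TB)^{-1}(O^Th)$.

In both cases, (A4) shows that $\chi:=\|\Pi h\|/\|y\|$ has the stated law conditionally on $(\Pi,h)$. The matrix $V^TA$ is Gaussian and independent of $(B,h)$. Hence $g:=V^TAy/\|y\|$ is standard Gaussian and independent of $(B,h)$. ∎

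## 3 Estimating the success of the reduced problem

We begin with two tools. The first bounds from below the probability of meeting a fibre.

**Lemma 3.1.** *Let $d\ge d_e$ and $p,x\in\mathcal X$. Put $\Delta=\|x_\top-p_\top\|$ and $r=\|x-p\|$. If $\Delta>0$, then for every $u>0$,*
$$\mathbb P[Q\cap F(x)\ne\emptyset]\ \ge\ \frac{\Delta}{r}\,\mathbb P[|Z|\ge ru]\prod_{i\in\mathcal I}\omega\big((1-|x_i|)u\big).$$
*If $\Delta=0$, the probability is one.*

*Proof.* If $\Delta=0$, then $p\in F(x)$. Let $\Delta>0$. Deleting columns of $A$ only shrinks $Q$, so we may take $d=d_e$. Apply Lemma 2.4 with $h=U^T(x-p)$ and put $y=B^+h$. Then
$$Ay+p-x=\frac\Delta\chi\,V\Big(g-\frac\chi\Delta V^T(x-p)\Big),\qquad\chi\sim|Z|.$$
The point $Ay+p$ lies in $F(x)$ if, for each $i\in\mathcal I$, the $i$th entry of this vector has modulus at most $1-|x_i|$.

The rows of $V$ have norm at most one, and $\|V^T(x-p)\|^2=r^2-\Delta^2$. By (A3) and (A2), the conditional probability of this event given $\chi=v$ is at least
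$$\exp\Big(-\frac{(r^2-\Delta^2)v^2}{2\Delta^2}\Big)\prod_{i\in\mathcal I}\omega\big((1-|x_i|)v/\Delta\big).$$
Integrate over $v\ge\Delta u$ against the density $\sqrt{2/\pi}\,e^{-v^2/2}$. The product is increasing in $v$, and
$$\int_{\Delta u}^\infty\sqrt{2/\pi}\;e^{-r^2v^2/(2\Delta^2)}\,dv=\frac\Delta r\,\mathbb P[|Z|\ge ru].\qquad∎$$

The second tool bounds the size of $\mathcal Y$ for any anchor. For $p=0$, estimates of this kind are dual to classical bounds on the inradius of Gaussian polytopes [10]. The proof uses the vertex-counting argument familiar from random sampling in geometry [7].

**Lemma 3.2.** *Let $p\in\mathcal X$ and $\sigma>0$, and put $q(\sigma)=\sum_{i=1}^D\mathbb P[|p_i+\sigma Z|>1]$. Then*
$$\mathbb P[\mathcal Y\not\subseteq\sigma\mathbb B]\le(2e)^d\binom Dd e^{-q(\sigma)}.$$

*Proof.* Almost surely any $d$ rows of $A$ are linearly independent, so $\mathcal Y$ is a polytope. If $\mathcal Y\not\subseteq\sigma\mathbb B$, then some vertex $y$ has norm greater than $\sigma$. This vertex solves $p_i+a_i^Ty=\pm1$ for $d$ indices $i$.

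Fix the indices and the signs, in one of $2^d\binom Dd$ ways, and condition on these $d$ rows. This determines $y$. If $\|y\|>\sigma$, the remaining constraints are violated independently, with probabilities
$$\mathbb P\big[\,|p_i+\|y\|Z|>1\big]\ge\mathbb P[|p_i+\sigma Z|>1].$$
The inequality uses $|p_i|\le1$. These probabilities sum to at least $q(\sigma)-d$, so $y$ is feasible with probability at most $e^{d-q(\sigma)}$. A union bound completes the proof. ∎

### 3.1 A uniform bound for arbitrary anchors

The Lipschitz assumption enters [4] because the bound on exact success obtained there is not uniform as $p_\top\to x_\top^*$. We avoid this difficulty by aiming at a point of the fibre that depends on $p$.

**Theorem 3.3.** *Suppose that Assumption 2.2 holds and $d\ge d_e$. For every $p\in\mathcal X$,*
$$\mathbb P[\text{(RPX) is successful}]\ge(cs)^{D+1}.$$

*Proof.* We may assume that $\Delta=\|x^*_\top-p_\top\|>0$. Put $\kappa=\min\{1,2\Delta/s\}$ and
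$$x=x_\top^*+(1-\kappa)p_\perp+\kappa x_\perp^*=(1-\kappa)p+\kappa x^*+(1-\kappa)(x^*_\top-p_\top).$$
For $i\notin\mathcal I$ we have $x_i=x_i^*$. For $i\in\mathcal I$ we have $1-|x_i|\ge\kappa s-(1-\kappa)\Delta\ge\kappa s/2$. Thus $x\in F(x^*)$.

Let $r=\|x-p\|$. If $\kappa=1$, then $r\le2\sqrt D$. If $\kappa<1$, then $r^2\le\kappa^2(1/4+4D)$. In both cases $r\le3\kappa\sqrt D$ and $\Delta\ge\kappa s/2$. Lemma 3.1 with $u=1/\kappa$, together with (A5), gives the lower bound
$$\frac{s}{6\sqrt D}\,\mathbb P[|Z|\ge3\sqrt D]\;\omega(s/2)^D\ge(cs)^{D+1}.\qquad∎$$

For fixed $d$, a bound valid for all anchors must be exponentially small. Indeed, if $p$ is a vertex of $\mathcal X$, then $Q=\{p\}$ unless the vectors $p_ia_i$ lie in a common half-space. By Wendel's theorem [20], this has probability $2^{1-D}\sum_{j<d}\binom{D-1}{j}$.

### 3.2 The exact exponent for embeddings through the centre

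**Theorem 3.4.** *Suppose that Assumption 2.2 holds, $d\ge d_e$ and $p=0$. Let $r_0=\min\{\|x\|:x\in F(x^*)\}$. There is a constant $C$, depending only on $d$, $R$ and $s$, such that*
$$(\log D)^{-C}D^{-r_0^2}\le\mathbb P[Q\cap F(x^*)\ne\emptyset]\le(\log D)^{C}D^{-r_0^2}.$$

*Proof.* See Appendix B. ∎

The middle term is at most the success probability, with equality when all minimizers lie in one fibre. For aligned $\mathcal T$ we have $r_0=\|x_\top^*\|\le\sqrt{d_e}$, and the lower bound is then contained in [4, Appendix D]. In general $x_\top^*$ may be infeasible, in which case $r_0>\|x_\top^*\|$.

### 3.3 Random anchors and a matching converse

Let $\mu$ be the law of
$$p=(1-t)\zeta,\qquad t\text{ uniform on }(0,1),\quad\zeta\text{ uniform on }\mathcal X,$$
with $t$ and $\zeta$ independent. Put $m=\min\{d,d_e\}$, $M=\max\{d,d_e\}$ and $\ell=\log(eD/d_e)$, and define
$$\theta=\min\Big\{1,\sqrt{\frac{M}{d_e\ell}}\Big\},\qquad\eta=\min\Big\{1,\frac{\epsilon}{L\sqrt{d_e}}\Big\},\qquad\Psi=\max\{\theta,\eta\}^{m}\,\eta^{\,d_e-m}.\tag{3.1}$$
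When $\epsilon=0$ we set $\eta=0$, with the convention $0^0=1$. Thus $\Psi=\theta^{d_e}$ if $\epsilon=0$ and $d\ge d_e$.

We first bound the density of the projected anchor. This amounts to bounding the volume of a non-central section of the cube. König and Rudelson [12] gave dimension-free bounds for sections that meet the inscribed ball. We need sections through any interior point, and use a standard entropy argument.

**Lemma 3.5.** *Let $\varphi(z)=2^{-D}\operatorname{Vol}_{D-d_e}(F(Uz))$, which is the density of $U^T\zeta$. For every $x\in(-1,1)^D$,*
$$\varphi(U^Tx)\ge3^{-d_e}e^{-H(x)},\qquad H(x)=\sum_{i=1}^Dx_i\log\frac{1+x_i}{1-x_i}.$$

*Proof.* Let $Y$ have independent entries. Take $Y_i$ uniform on $[x_i,1]$ with probability $(1+x_i)/2$, and uniform on $[-1,x_i]$ otherwise. Direct calculation gives $\mathbb EY=x$ and $\operatorname{Var}Y_i=(1-x_i^2)/3$. It also shows that the relative entropy of $Y$ with respect to $\zeta$ is $H(x)$.

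Let $\psi$ be the density of $U^TY$. The function $\varphi$ is log-concave by the Brunn–Minkowski inequality. Jensen's inequality therefore gives
$$\log\varphi(U^Tx)\ge\int\psi\log\varphi=\int\psi\log\psi-\int\psi\log\frac\psi\varphi.$$
The covariance of $U^TY$ is at most $I/3$. By (A6), the right-hand side is at least $-\frac{d_e}2\log(2\pi e/3)-H(x)$. Finally, $2\pi e/3<9$. ∎

Next we bound the volume that one embedding can reach. Define the symmetric convex set
$$W=\{w\in\mathbb R^{d_e}:\ \|Uw\|_\infty\le2,\ \|w\|\le3\sqrt{d_e}\}.$$
For $t\in(0,1)$, let $S_t(A)$ be the set of $w\in(2t/11)W$ for which some $y$ satisfies
$$\|Ay\|_\infty\le t\quad\text{and}\quad\|By-w\|\le\eta\sqrt{d_e}.\tag{3.2}$$

**Lemma 3.6.** $\ \mathbb E\operatorname{Vol}(S_t(A))\ge(ct)^{d_e}\Psi$.

*Proof.* We may assume that $\Psi>0$. Let $h,h'$ be standard Gaussian vectors in $\mathbb R^{d_e}$, independent of each other and of $A$. Put
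$$y=\frac{t\theta}{11}B^+h,\qquad w=\frac t{11}(\theta\,\Pi h+\eta h').$$
With $\chi$ and $g$ as in Lemma 2.4, consider the four independent events
$$h'\in W,\qquad\Pi h\in W,\qquad\chi\ge\sqrt M/2,\qquad\|Vg\|_\infty\le\sqrt{2\ell}.\tag{3.3}$$
We show that each has probability at least $c^{d_e}$.

The rows $u_i$ of $U$ satisfy $\|u_i\|\le1$ and $\sum_i\|u_i\|^2=d_e$. By (A2) and Chebyshev's inequality,
$$\mathbb P[\|Uh'\|_\infty\le2]\ge\prod_i\big(1-\|u_i\|^2/4\big)\ge\prod_i(3/4)^{\|u_i\|^2}=(3/4)^{d_e}.$$
With (A5), this gives $\mathbb P[h'\in W]\ge(3/4)^{d_e}-4^{-d_e}\ge2^{-d_e}$. The same bound holds for $\Pi h$, by (A1) applied conditionally on $\Pi$.

The variable $\chi$ has $M-m+1$ degrees of freedom. If this number is at least $M/2$, the third event has probability at least $1/12$ by (A5). Otherwise $M<2d_e$, and its probability is at least $\mathbb P[|Z|\ge\sqrt{d_e/2}]\ge c^{d_e}$.

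By (A2) and (A5), the fourth event has probability at least $(1-e^{-\ell})^D=(1-d_e/(eD))^D\ge e^{-d_e}$.

Suppose that all the events (3.3) occur. Then $w\in(2t/11)W$ and $\|By-w\|\le\eta\sqrt{d_e}$. Moreover, Lemma 2.4 gives
$$\|Ay\|_\infty\le\frac{t\theta}{11}\Big(2+6\sqrt2\sqrt{\frac{d_e\ell}M}\Big)\le\frac{2+6\sqrt2}{11}\,t\le t.$$
Hence $\mathbb P[w\in S_t(A)]\ge c^{d_e}$.

On the other hand, given $A$, the vector $w$ is Gaussian with covariance $(t/11)^2(\theta^2\Pi+\eta^2I)$, and $\Pi$ has rank $m$. Its density is therefore at most $(11/t)^{d_e}/\Psi$. It follows that
$$c^{d_e}\le\mathbb P[w\in S_t(A)]\le(11/t)^{d_e}\,\Psi^{-1}\,\mathbb E\operatorname{Vol}(S_t(A)).\qquad∎$$

**Theorem 3.7.** *Suppose that Assumption 2.2 holds in its strong form. Let $\epsilon\ge0$, and suppose that Assumption 2.3 holds if $\epsilon>0$. If $p\sim\mu$ is independent of $A$, then*
$$\mathbb P[\text{(RPX) is $\epsilon$-successful}]\ge(s/2)^{C(d_e+R^2)}\,\Psi.$$

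*Proof.* With probability $s/4$ we have $t\in[s/4,s/2]$. Condition on such a value of $t$.

Suppose that $w=U^T(x^*-p)$ lies in $S_t(A)$, and take $y$ as in (3.2). Since $\|p\|_\infty\le1-t$, the point $Ay+p$ is feasible. Its projection onto $\mathcal T$ is within $\eta\sqrt{d_e}$ of $x_\top^*$. Thus (RPX) is $\epsilon$-successful.

It remains to bound the density of $U^T(x^*-p)$ at a point $w\in(2t/11)W$. This density equals $(1-t)^{-d_e}\varphi(U^Tx)$, where $x=(x^*-Uw)/(1-t)$. We have
$$1-\|x\|_\infty\ge\frac{s-15t/11}{1-t}\ge\frac s4,\qquad\|x\|^2\le(2R+\sqrt{d_e})^2\le5(R^2+d_e).$$
The function $v^{-1}\log\frac{1+v}{1-v}$ increases on $(0,1)$, and at $v=1-s/4$ it is at most $\frac43\log(8/s)$. Hence $H(x)\le7(R^2+d_e)\log(8/s)$.

Since $p$ and $A$ are independent, Lemmas 3.5 and 3.6 bound the probability of $\epsilon$-success from below by
$$\frac s4\cdot3^{-d_e}\,(s/8)^{7(R^2+d_e)}\,(cs/4)^{d_e}\,\Psi.$$
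As $s/2\le1/2$ and $d_e\ge1$, this has the required form. ∎

The converse says that no anchor can reach a randomly placed target with much larger probability. Let $\epsilon>0$ and $\delta=\epsilon/L$. For a tuple $J$ of $d_e$ distinct indices and $z\in[-1,1]^{d_e}$, define the tube
$$\mathcal N(J,z)=\{x\in\mathbb R^D:\|x_J-z\|\le2\delta\}.$$

**Theorem 3.8.** *Let $J=(1,\dots,d_e)$, and let $z$ be uniform on $[-\frac12,\frac12]^{d_e}$ and independent of $A$. For every $p\in\mathcal X$,*
$$\mathbb P[Q\cap\mathcal N(J,z)\ne\emptyset]\le C^{d_e}\Psi.$$

*Proof.* If $\eta=1$, then $\Psi=1$ and there is nothing to prove. So let $\delta=\eta\sqrt{d_e}$. Let $B$ consist of the first $d_e$ rows of $A$. Given $A$, the probability in question is at most $\operatorname{Vol}(B\mathcal Y+2\delta\mathbb B)$.

Let $S$ be any matrix with $d_e$ rows and rank at most $m$. The set $S\mathbb B+2\delta\mathbb B$ lies in the ellipsoid $\sqrt2\,[S\ \ 2\delta I]\,\mathbb B$. The unit ball of $\mathbb R^{d_e}$ has volume at most $(2\pi e/d_e)^{d_e/2}$. The arithmetic–geometric mean inequality, applied to the $m$ largest eigenvalues, gives
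$$\det(SS^T+4\delta^2I)\le(\|S\|_F^2/m+4\delta^2)^m(4\delta^2)^{d_e-m}.$$
Consequently,
$$\operatorname{Vol}(S\mathbb B+2\delta\mathbb B)\le C^{d_e}\Big(\frac{\|S\|_F}{\sqrt{md_e}}+\eta\Big)^m\eta^{d_e-m}.\tag{3.4}$$

Since $B\mathcal Y\subseteq[-2,2]^{d_e}$, we always have $B\mathcal Y\subseteq2\sqrt{d_e}\,\Pi\mathbb B$. Thus (3.4) gives
$$\operatorname{Vol}(B\mathcal Y+2\delta\mathbb B)\le C^{d_e}\eta^{d_e-m}.\tag{3.5}$$
This proves the theorem if $\theta=1$. As $\theta\ge\ell^{-1/2}$, it also does so if $\ell$ is at most an absolute constant $\ell_0$.

Now let $M<d_e\ell$ and $\ell>\ell_0$, and put $\sigma=2/\sqrt\ell$. Since $D=d_ee^{\ell-1}$, (A5) gives
$$q(\sigma)\ge D\,\mathbb P[|Z|>\sqrt\ell]\ge c\,d_e\,e^{\ell/2}/\sqrt\ell.$$
We have $d\le d_e\ell\le D$, and $(2e^2D/v)^v$ increases on $(0,D]$. Hence
$$(2e)^d\binom Dd\le(2e^2D/d)^d\le e^{d_e\ell(\ell+2)}.$$
For $\ell_0$ large enough, Lemma 3.2 yields $\mathbb P[\mathcal Y\not\subseteq\sigma\mathbb B]\le e^{-d_e\ell}\le\theta^m$. By (3.5), this event contributes at most $C^{d_e}\Psi$.

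On the complementary event, apply (3.4) with $S=\sigma B$. The variable $\|S\|_F/\sqrt{md_e}$ has the law of $2\theta\chi_{mM}/\sqrt{mM}$. Its $L^m$ norm is at most $2\sqrt3\,\theta$, because
$$\mathbb E\chi_{mM}^{2m}=\prod_{j=0}^{m-1}(mM+2j)\le(3mM)^m.$$
By Minkowski's inequality, the right-hand side of (3.4) has expectation at most $C^{d_e}\Psi$. ∎

### 3.4 Aligned subspaces and minimizers near the boundary

The rate $D^{d_e}$ in [4] allows the minimizer to lie anywhere in the box. In that generality, anchors at many distances from the boundary are needed.

Define a law $\nu$ as follows. Draw $t=2^{-n}$ with probability $1/(n(n+1))$, for $n\ge1$. Given $t$, draw the entries of $p$ independently. Each entry has mass $1/4$ at each of the points $\pm(1-t)$, and density
$$\frac1{4(1-|v|)\log(1/t)}\quad\text{on }|v|<1-t.$$

Let $\beta:[0,\infty)\to[0,d_e-1]$ be the continuous piecewise linear function with $\beta(0)=0$ whose slope is $d_e-1-j$ while its value lies in $[j,j+1)$. It reaches $d_e-1$ at $\alpha=1+\frac12+\dots+\frac1{d_e-1}$ and is constant afterwards. For example, $\beta(\alpha)=\min\{2\alpha,\alpha+\frac12,2\}$ when $d_e=3$.

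**Theorem 3.9.** *Let $d\ge d_e$ and $\epsilon/L=D^{-\alpha}$ with $\alpha\ge0$. The following hold with a constant $C$ that depends only on $d$.*

*(a) If $\mathcal T$ is aligned, Assumption 2.3 holds, and $p\sim\nu$ is independent of $A$, then*
$$\mathbb P[\text{(RPX) is $\epsilon$-successful}]\ge D^{-\beta(\alpha)}\big(\log(DL/\epsilon)\big)^{-C}.$$

*(b) There is a random pair $(J,z)$, independent of $A$, such that for every $p\in\mathcal X$,*
$$\mathbb P[Q\cap\mathcal N(J,z)\neq\emptyset]\le D^{-\beta(\alpha)}(\log D)^C.$$

*Proof.* See Appendix C. ∎

## 4 The X-REGO algorithm and its optimal convergence rate

We recall the algorithm from [4].

> **Algorithm 1 (X-REGO).** For $k=1,2,\dots$:
> 1. Choose an anchor $p^{k-1}\in\mathcal X$.
> 2. Draw a $D\times d$ Gaussian matrix $A^k$, independently of everything so far.
> 3. Solve (RPX) with data $(A^k,p^{k-1})$, possibly inexactly, to obtain a feasible point $y^k$.
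> 4. Set $x^k=A^ky^k+p^{k-1}$, and let $x^k_{opt}$ be the best of $x^1,\dots,x^k$.

Write $Q^k$ for the $k$th section of the box and $f^k_{min}$ for the minimum of $f$ on $Q^k$. Let $\mathcal H^k$ be the history at the end of iteration $k$, before $p^k$ is chosen. We use the solver assumption of [4], and also allow exact solvers.

**Assumption 4.1.** There are $\lambda\ge0$ and $\rho\in(0,1]$ such that, for all $k$,
$$\mathbb P\big[f(x^k)\le f^k_{min}+\lambda\ \big|\ \mathcal H^{k-1},p^{k-1},A^k\big]\ge\rho.$$

### 4.1 Global convergence

**Theorem 4.2 (Global convergence).** *Suppose that Assumption 4.1 holds. Let $\epsilon\ge0$, and suppose that Assumption 2.3 holds if $\epsilon>0$. In each case below, for every $\xi\in(0,1)$,*
$$\mathbb P[f(x_{opt}^k)\le f^*+\epsilon+\lambda]\ge\xi\quad\text{for all }k\ge\frac{|\log(1-\xi)|}{\rho}\,N.$$
*In particular, this accuracy is almost surely reached after finitely many embeddings.*

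*(i) If each anchor is drawn afresh from $\mu$, Assumption 2.2 holds in its strong form, and $\Psi>0$, then*
$$N=(2/s)^{C(d_e+R^2)}\,\Psi^{-1}.$$

*(ii) If the anchors are arbitrary, Assumption 2.2 holds, $d\ge d_e$ and $\epsilon=0$, then $N=(C/s)^{D+1}$.*

*(iii) If all anchors are $0$, Assumption 2.2 holds, $d\ge d_e$ and $\epsilon=0$, then $N=D^{r_0^2}(\log D)^C$, where $C$ depends only on $d$, $R$ and $s$.*

*(iv) If each anchor is drawn afresh from $\nu$, $\mathcal T$ is aligned, $d\ge d_e$ and $\epsilon/L=D^{-\alpha}\le1$, then $N=D^{\beta(\alpha)}(\log(DL/\epsilon))^C$, where $C$ depends only on $d$.*

*Proof.* We use the conditioning argument of [4, Lemma 4.5]. By Theorems 3.7, 3.3, 3.4 and 3.9(a) respectively, the $k$th reduced problem is $\epsilon$-successful with probability at least $1/N$ given $\mathcal H^{k-1}$. This event is determined by $(p^{k-1},A^k)$. Assumption 4.1 and the tower property give
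$$\mathbb P[f(x^k)\le f^*+\epsilon+\lambda\mid\mathcal H^{k-1}]\ge\rho/N.$$
By induction, $\mathbb P[f(x^k_{opt})>f^*+\epsilon+\lambda]\le(1-\rho/N)^k\le e^{-k\rho/N}$. ∎

### 4.2 Optimality among all anchor rules

An *anchor rule* is any measurable, possibly randomized, way of choosing $p^k$ from the earlier anchors and matrices and from the values and derivatives of $f$ on $Q^1\cup\dots\cup Q^k$. The rule may know $D$, $d_e$, $L$, $\epsilon$ and $f^*$. This includes the adaptive variants proposed in [4].

**Theorem 4.3 (Lower bounds).** *Fix $\epsilon,L>0$, an integer $K\ge1$ and an anchor rule.*

*(i) There is an $L$-Lipschitz $f$ with an aligned effective subspace of dimension $d_e$, satisfying the strong form of Assumption 2.2 with $R=\sqrt{d_e}$ and $s=1/2$, such that*
$$\mathbb P[f(x^K_{opt})\le f^*+\epsilon]\le K\,C^{d_e}\Psi.$$

*(ii) If $d\ge d_e$ and $\epsilon/L=D^{-\alpha}\le1$, there is an $L$-Lipschitz $f$ with an aligned effective subspace of dimension $d_e$ such that*
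$$\mathbb P[f(x^K_{opt})\le f^*+\epsilon]\le K\,D^{-\beta(\alpha)}(\log D)^C,$$
*where $C$ depends only on $d$.*

*Proof.* We use the classical device of hiding a narrow well [16]. Let
$$f_{J,z}(x)=\min\{L\|x_J-z\|,\,2\epsilon\}.$$
This function is $L$-Lipschitz and equals $2\epsilon$ outside the closed set $\mathcal N(J,z)$. Its minimum, zero, is attained at the point with $x_J=z$ and all other entries zero. Draw $(J,z)$ as in Theorem 3.8 for (i), and as in Theorem 3.9(b) for (ii).

Run the algorithm on $f_{J,z}$ and on the constant function $2\epsilon$, using the same matrices and internal randomness. The two runs generate the same sections up to and including the first one that meets $\mathcal N(J,z)$. So the first run can find an $\epsilon$-minimizer in $K$ iterations only if one of the first $K$ sections of the second run meets $\mathcal N(J,z)$.

In the second run, $p^{k-1}$, $A^k$ and $(J,z)$ are independent. Theorem 3.8 or 3.9(b) and a union bound give the stated estimates on average over $(J,z)$. Each estimate therefore holds for some $(J,z)$. ∎

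**Corollary 4.4.** *Consider the $L$-Lipschitz functions that satisfy Assumption 2.1 and the strong form of Assumption 2.2 with $R=\sqrt{d_e}$ and $s=1/2$. Let $\epsilon\ge0$, with $d\ge d_e$ if $\epsilon=0$. Let $K^*$ be the least number of exactly solved reduced problems with which some anchor rule finds an $\epsilon$-minimizer of each such function with probability at least $1/2$. Then*
$$C^{-d_e}\,\Psi^{-1}\le K^*\le C^{d_e}\,\Psi^{-1}.$$
*In particular, $K^*=\Theta((\log D)^{d_e/2})$ as $D\to\infty$, when $\epsilon=0$ and $d\ge d_e$ are fixed.*

*Proof.* Combine Theorems 4.2(i) and 4.3(i). For the lower bound at $\epsilon=0$, use a positive accuracy so small that $\eta\le\theta$. This leaves $\Psi$ unchanged. ∎

**Remark 4.5.** The parameters $R$ and $s$ are independent of $D$ in the usual examples. Let $f(x)=\bar f(U^Tx)$ for a fixed function $\bar f$. If $U$ consists of coordinate vectors and $\bar f$ has an interior minimizer on $[-1,1]^{d_e}$, then we can take $R=\sqrt{d_e}$ and a fixed $s$. If $U$ is a uniformly random frame and $\bar f$ attains its minimum over $\mathbb R^{d_e}$ at $z^*$, then $x^*=Uz^*$ has fixed norm and $\|x^*\|_\infty\to0$ in probability. The test problems of [4] are built by such random rotations.

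**Remark 4.6.** For fixed $d$, a factor exponential in $R^2$ is necessary. This follows from a random-sign construction like that of Doerr and Mayer [9]. Let $b$ be uniform on $\{\pm1\}^D$, let $1\le R\le\sqrt D/2$, and put $f(x)=\min\{|b^Tx/\sqrt D-R|,1\}$. The minimizer $Rb/\sqrt D$ has norm $R$, and we can take $s=1/2$.

Let $P$ be the projection onto the span of $p$ and the columns of $A$. On $Q$ we have $b^Tx/\sqrt D\le\|Pb\|$. For a standard Gaussian vector $g$,
$$\mathbb Ee^{\|Pb\|^2/4}=\mathbb Ee^{b^TPg/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}\le2^{(d+1)/2}.$$
A section thus meets the well with probability at most $2^{(d+1)/2}e^{-(R-1)^2/4}$, and the proof of Theorem 4.3 applies.

**Remark 4.7.** The user need not know which case of Theorem 4.2 applies. Choosing among $\mu$, $\nu$ and the origin with equal probabilities at each iteration gives all four bounds, with $N$ at most tripled. It also retains the bound of [4] for $p=0$, up to the same factor.

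## 5 Conclusions and future work

For minimizers of bounded norm away from the boundary, X-REGO needs a power of $D$ embeddings when anchored at the centre. With contracted random anchors it needs only $O((\log D)^{d_e/2})$, whatever the orientation of the effective subspace, and no anchor rule improves this order. For aligned subspaces and unrestricted minimizers, the optimal power of $D$ is $\beta(\alpha)\le d_e-1$.

As in [4], our bounds count reduced problems and leave out the cost of solving them. We have not tested the new anchors numerically. It remains to find the exact logarithmic factors in Theorems 3.4 and 3.9, and the analogue of $\beta$ for subspaces that are not aligned.

## Appendix A. Technical results

Below, $g$ is a standard Gaussian vector and $K=-K$ is a closed convex set.

**(A1)** For every orthogonal projection $P$, we have $\mathbb P[Pg\in K]\ge\mathbb P[g\in K]$. This is a form of Anderson's inequality [1].

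**(A2)** For a centred Gaussian vector $X$ and numbers $b_i\ge0$, we have $\mathbb P[|X_i|\le b_i\text{ for all }i]\ge\prod_i\mathbb P[|X_i|\le b_i]$. This is Šidák's inequality [18].

**(A3)** For every vector $v$, we have $\mathbb P[g\in v+K]\ge e^{-\|v\|^2/2}\,\mathbb P[g\in K]$. Indeed, by symmetry the left-hand side equals $e^{-\|v\|^2/2}\,\mathbb E[\cosh(v^Tg)\mathbf 1_K(g)]$.

**(A4)** If $G$ is an $n\times l$ Gaussian matrix with $n\ge l$, and $h\neq0$ is fixed, then $\|h\|^2/(h^T(G^TG)^{-1}h)\sim\chi^2_{n-l+1}$ [14, Theorem 3.2.12].

**(A5)** For $u\ge0$, and with $C_n$ depending only on $n$,
$$\frac{c\,e^{-u^2/2}}{1+u}\le\mathbb P[|Z|\ge u]\le e^{-u^2/2},\qquad\mathbb P[\chi_n\ge u]\le C_n(1+u)^ne^{-u^2/2}.$$
Chernoff's bound gives $\mathbb P[\chi_n\ge3\sqrt n]\le4^{-n}$. The Paley–Zygmund inequality gives $\mathbb P[\chi_n^2\ge n/2]\ge1/12$.

**(A6)** A density on $\mathbb R^n$ with covariance at most $\sigma^2I$ has differential entropy at most $\frac n2\log(2\pi e\sigma^2)$. Relative entropy does not increase when the same map is applied to both random vectors [8].

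## Appendix B. Proof of Theorem 3.4

Constants here depend on $d$, $R$ and $s$. Since $\log D\ge\log3>1$, they can be absorbed into powers of $\log D$. Let $\bar x$ be the point of $F(x^*)$ nearest the origin, so that $\|\bar x\|=r_0\le R$. Put $\Delta=\|x_\top^*\|$. If $\Delta=0$, then $r_0=0$ and the probability is one. Assume that $\Delta>0$.

*Lower bound.* If $\Delta\le1/2$, then $\bar x=x_\top^*$, and we take $x=\bar x$. Otherwise we take $x=\bar x+(x^*-\bar x)/\log D$. In both cases $x\in F(x^*)$. With $r=\|x\|$, we have
$$r\le R,\qquad\frac\Delta r\ge c,\qquad r^2\le r_0^2+\frac{2R^2}{\log D},\qquad1-|x_i|\ge\frac s{2\log D}\quad(i\in\mathcal I).$$
Apply Lemma 3.1 with $u=\sqrt{2\log D}$. By (A5), $\mathbb P[|Z|\ge ru]\ge cD^{-r_0^2}/\sqrt{\log D}$.

It remains to bound the product in that lemma. At most $4R^2$ indices have $|x_i|>1/2$, and each of their factors is at least $c/\log D$. For the other indices,
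$$1-\omega((1-|x_i|)u)\le D^{-(1-|x_i|)^2}\le D^{-1/4}\le 3^{-1/4}.$$
This quantity is at most $e^2/D$ when $|x_i|\le1/\log D$, and at most $R^2\log^2D$ indices fail that condition. The sum of these quantities is thus at most $e^2+R^2D^{-1/4}\log^2D\le C$. So the corresponding factors have product at least $c$, which proves the lower bound.

*Upper bound.* Put $\Lambda=(d+R^2)\log(2eD)$. We may assume that $D>\Lambda$, since the claim is trivial for bounded $D$. Choose $\sigma$ such that $q(\sigma)=D\,\mathbb P[|Z|>1/\sigma]=\Lambda$. By (A5),
$$1/\sigma\le\sqrt{2\log D},\qquad e^{-1/(2\sigma^2)}\le C(\log D)^{3/2}/D.$$
By Lemma 3.2, $\mathbb P[\mathcal Y\not\subseteq\sigma\mathbb B]\le D^{-R^2}\le D^{-r_0^2}$.

By convexity, every $x\in F(x^*)$ satisfies $\bar x^Tx\ge r_0^2$. So if $\mathcal Y\subseteq\sigma\mathbb B$ and $Q$ meets $F(x^*)$, then $\sigma\|A^T\bar x\|\ge r_0^2$. As $\|A^T\bar x\|\sim r_0\chi_d$, this has probability at most
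$$\mathbb P[\chi_d\ge r_0/\sigma]\le C(1+r_0/\sigma)^de^{-r_0^2/(2\sigma^2)}\le(\log D)^CD^{-r_0^2}.\qquad∎$$

## Appendix C. Proof of Theorem 3.9

Constants here depend only on $d$, and $\delta=\epsilon/L=D^{-\alpha}$. For numbers $0<s_1\le\dots\le s_{d_e}\le1$, define
$$\Gamma_j=D^j\prod_{l>j}\frac{s_l}{s_{j+1}},\qquad0\le j<d_e.$$
The $s_l$ will describe the distances of the target coordinates from the boundary. The factor $D^j$ is the cost of reaching the first $j$ coordinates through a large deviation of $A$. The product is the cost of guessing the others to within $s_{j+1}$.

**Lemma C.1.** *The maximum of $\min_j\Gamma_j$ over all sequences with $s_1\ge D^{-\alpha}$ is $D^{\beta(\alpha)}$.*

*Proof.* The case $d_e=1$ is immediate. Otherwise put $\gamma_l=\log_D(s_{l+1}/s_l)\ge0$ and $T_j=\sum_{l=j+1}^{d_e-1}(d_e-l)\gamma_l$. Then $\log_D\Gamma_j=j+T_j$, $T_{d_e-1}=0$, and
$$\log_D\frac{s_{d_e}}{s_1}=\sum_{l=1}^{d_e-1}\frac{T_{l-1}-T_l}{d_e-l}.\tag{C.1}$$
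Since $1/(d_e-l)$ increases with $l$, each of $T_0,\dots,T_{d_e-2}$ has a positive coefficient in (C.1).

For $b\in[0,d_e-1]$, let $\alpha_*(b)$ be the right-hand side of (C.1) at $T_j=(b-j)_+$. The function $\alpha_*$ vanishes at $0$ and has slope $1/(d_e-l)$ on $[l-1,l]$. Hence $\beta(\alpha)$ is the largest $b\in[0,d_e-1]$ with $\alpha_*(b)\le\alpha$.

Take any admissible sequence and put $b=\min_j(j+T_j)\in[0,d_e-1]$. Then $T_j\ge(b-j)_+$ for all $j$, so (C.1) gives $\alpha_*(b)\le\alpha$. Thus $b\le\beta(\alpha)$.

Conversely, the choices $T_j=(\beta(\alpha)-j)_+$ and $s_{d_e}=1$ define an admissible sequence with $j+T_j\ge\beta(\alpha)$ for all $j$. ∎

### C.1 Proof of part (a)

Let $J=(i_1,\dots,i_{d_e})$ list the effective coordinates, and let $x^*$ be any minimizer. Let $z$ be the point nearest to $x_J^*$ with $\|z\|_\infty\le1-\delta/\sqrt{d_e}$. Then $\|z-x_J^*\|\le\delta$, so every $x\in\mathcal X$ with $x_J=z$ is an $\epsilon$-minimizer.

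Order $J$ so that the numbers $s_l=1-|z_l|$ increase. We have $s_1\ge D^{-\alpha}/\sqrt{d_e}$, and $\beta$ is $(d_e-1)$-Lipschitz. So Lemma C.1 provides an index $j$ with $\Gamma_j\le CD^{\beta(\alpha)}$.

Put $\Lambda=\log(D/\delta)$ and $u=\sqrt{2\log D}$. Condition on $t$ being the power of two in $(s_{j+1}/4,s_{j+1}/2]$. Since $\log(1/t)\le C\Lambda$, this value has probability at least $c\Lambda^{-2}$. Consider the independent events
$$|p_{i_l}-z_l|\le t\quad(l\le j),\qquad|p_{i_l}-z_l|\le t/u\quad(l>j).\tag{C.2}$$

- If $l>j$, then $s_l\ge2t$. The interval lies in $[-1+t,1-t]$, and the density on it is at least $1/(8s_l\log(1/t))$. The event has probability at least $c\,s_{j+1}/(u\Lambda s_l)$.
- If $l\le j$ and $s_l\le2t$, the interval contains an atom of mass $1/4$.
- If $l\le j$ and $s_l>2t$, then $s_l<4t$. The interval lies in $[-1+t,1-t]$, and the density on it is at least $1/(20t\log(1/t))$. The event has probability at least $c/\Lambda$.

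Thus (C.2) has probability at least $\Lambda^{-C}\prod_{l>j}s_{j+1}/s_l$.

Fix an anchor satisfying (C.2), and let $x$ be obtained from $p$ by replacing $p_J$ with $z$. In Lemma 3.1 we then have $r^2=\Delta^2\le t^2(j+d_e/u^2)$, and $1-|x_i|\ge t$ for all $i\in\mathcal I$. Applying that lemma with $u/t$ in place of $u$ gives
$$\mathbb P[Q\cap F(x)\ne\emptyset]\ge\mathbb P\big[|Z|\ge\sqrt{ju^2+d_e}\big]\,(1-1/D)^D\ge c\,D^{-j}/u.$$
Multiplying the three estimates shows that the probability of $\epsilon$-success is at least $\Lambda^{-C}/\Gamma_j$. ∎

### C.2 Proof of part (b)

Fix a maximizing sequence in Lemma C.1, so that $s_1\ge\delta$ and $\Gamma_j\ge D^{\beta(\alpha)}$ for all $j$. Let $J=(i_1,\dots,i_{d_e})$ be a uniformly random tuple of distinct indices. Independently, let the $z_l$ be independent and uniform on $[1-s_l,1]$.

Fix $p$ and put $\Lambda=(d+d_e)\log(2eD)$. We may assume that $D>\Lambda$. Events of probability $O(D^{-d_e})$ may be discarded, because $\beta(\alpha)<d_e$.

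Suppose first that $q(\sigma)>\Lambda$ for every $\sigma>0$. Letting $\sigma\to0$ in Lemma 3.2 gives $\mathbb P[Q\ne\{p\}]\le D^{-d_e}$. Also,
$$\mathbb P[p\in\mathcal N(J,z)]\le\prod_l\frac{4\delta}{s_l}\le\frac{4^{d_e}}{\Gamma_0},$$
which proves the claim in this case.

Otherwise, since $q$ is continuous and tends to $D$ at infinity, there is $\sigma>0$ with $q(\sigma)=\Lambda$. Put $u=\sqrt{2(d_e+2)\log D}$. By Lemma 3.2 and (A5), outside an event of probability $CD^{-d_e}$ we have
$$\mathcal Y\subseteq\sigma\mathbb B\quad\text{and}\quad\max_i\|a_i\|\le u.\tag{C.3}$$

*Few coordinates can approach the boundary.* Put $v_i=(1-|p_i|)/\sigma$ and
$$E=\{i:\|a_i\|\ge v_i-1/u\}.$$
If $v_i\le u+1$, then $(v_i-1/u)_+^2\ge v_i^2-4$, and (A5) gives
$$\mathbb P[i\in E]\le Cu^de^{-v_i^2/2}\le Cu^{d+1}\,\mathbb P[Z>v_i]\le Cu^{d+1}\,\mathbb P[|p_i+\sigma Z|>1].$$
If $v_i>u+1$, then $\mathbb P[i\in E]\le\mathbb P[\chi_d\ge u]\le C/D$. Summing over $i$ gives $\mathbb E|E|\le Cu^{d+1}\Lambda+C\le(\log D)^C$.

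The events $\{i\in E\}$ are independent of each other and of $J$. Hence, for $0\le j\le d_e$,
$$\mathbb P[i_1,\dots,i_j\in E]\le\frac{(\mathbb E|E|)^j}{D(D-1)\cdots(D-j+1)}\le(\log D)^CD^{-j}.\tag{C.4}$$

*Conclusion.* Under (C.3), every $x\in Q$ satisfies $|x_i-p_i|\le\sigma\|a_i\|\le\sigma u$ for all $i$. For $i\notin E$, it also satisfies $1-|x_i|\ge\sigma(v_i-\|a_i\|)>\sigma/u$.

Let $j$ be the number of indices $l$ with $3s_l\le\sigma/u$. This number is not random. Suppose that (C.3) holds and that $x\in Q\cap\mathcal N(J,z)$. Then $1-|x_{i_l}|\le s_l+2\delta\le3s_l$ for every $l$, which forces $i_1,\dots,i_j\in E$. If $j=d_e$, then (C.4) completes the proof.

If $j<d_e$, then $\sigma<3us_{j+1}$. For each $l>j$ we therefore also have
$$|z_l-p_{i_l}|\le\sigma u+2\delta\le(3u^2+2)s_{j+1}.$$
Given $(A,J)$, these inequalities hold together with probability at most $(\log D)^C\prod_{l>j}s_{j+1}/s_l$. Combining this with (C.4) gives the bound $(\log D)^C/\Gamma_j\le(\log D)^CD^{-\beta(\alpha)}$. ∎
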